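# The Communication Cost of Balancing Rectangular Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Rectangular partitions of a load matrix are usually compared by their load imbalance alone. We ask how much communication a given imbalance costs. Consider an $n\times n$ matrix of independent, bounded, positive integers with variances bounded away from zero, and $m\ge\max(2,\log n)$ processors. We show that, with high probability, every partition into $m$ rectangles satisfies $(E+1)V=\Omega(n^2)$, where $E$ is the maximum load minus the average load and $V$ is the total half-perimeter. When the entries are identically distributed and $n^\alpha\le m\le n^{2-\alpha}$, a simple hierarchical partition matches this bound within a constant factor for every target excess between $\max(1,n^{1+\varepsilon}/m^{2/3})$ and $n/\sqrt m$. In the same setting, we determine the best value of $E+1$ among $m$-way jagged partitions within a polylogarithmic factor. It depends on the rational approximations of $m/n$. The trade-off remains open for smaller targets, but with high probability no rectangular partition has $E+1<n/m^{24/25}$.

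## 1 Introduction

Many parallel simulations assign one rectangle of a grid to each processor. A time step then has two costs. The processors wait for the most loaded one, and they exchange the values that lie along their borders.

Saule, Baş and Çatalyürek [11] compare rectilinear, jagged and hierarchical partitions by the first cost. They introduce *$m$-way jagged partitions*, in which the matrix is cut into stripes and each stripe is cut into its own number of rectangles. For entries of bounded ratio, they prove that a jagged heuristic with $\sqrt m$ stripes has load imbalance $O(\sqrt m/n)$. Their experiments suggest that much better is possible. On a nearly uniform instance with about 1,000 processors, the jagged heuristics reach 6% and the optimal $m$-way jagged partition about 1%. Their model leaves communication out, and one reason they give for using rectangles is that this shape keeps it low.

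In this work, we ask whether that reason survives the optimization of the balance: **can a rectangular partition beat the $\sqrt m/n$ guarantee without communicating more?** For noisy loads it cannot, beyond a constant factor. Over a polynomial range, dividing the imbalance by some factor multiplies the necessary communication by the same factor.

Our contributions are the following.

- We prove a lower bound on the product of excess load and communication (Theorem 1). It holds for all rectangular partitions, including non-hierarchical ones, and for independent noise on any background of bounded positive loads.
- We match it within a constant factor for identically distributed loads, polynomial $m$, and target excesses that are not too small (Theorem 2).
- For such loads and $m$, we determine the optimal $m$-way jagged excess within polylogarithmic factors (Theorem 3). The algorithm that attains it reads the stripes off two Farey fractions.
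- We show that, for polynomial $m$, even unlimited communication leaves a floor on the excess (Theorem 4).

Previous work falls into two groups. The first studies rectangle tiling in the worst case, starting with [10]; see [5] for recent results and an account of earlier ones. Its guarantees are constant ratios, which do not describe an imbalance that tends to zero. The jagged approach has also been developed into a parallel partitioner [3]. The second group allows parts of any shape. Steurer's theorem [12] implies that a weighted grid can always be partitioned with excess at most the largest entry and boundary $O(n/\sqrt m)$ per part. There is no trade-off in that setting, so the one we find is due to the rectangles. We know of no earlier lower bound of this kind.

Our proof is a first-moment argument, as in random number partitioning [6], built on the geometry of floorplans. It is known that the areas of the rectangles determine a floorplan of given type [14, 1], and Felsner [4] treats nonuniform densities. The closest tool is due to Kenyon [8], who showed that the differential of the map from segment positions to areas is a Kasteleyn matrix. Lemma 3 adapts this observation to a density. The new steps are to bound the determinant by the segment lengths and to use it to count integer partitions.

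Section 2 gives the model and two probabilistic lemmas. Section 3 proves the lower bound, and Section 4 presents the matching algorithms. Section 5 studies the smallest reachable excess. Section 6 concludes.

## 2 Model and Preliminaries

### 2.1 Problem Definition

The load matrix $A$ has $n\times n$ entries in $\{1,\dots,K\}$. We view its cells as the unit squares of $[0,n]^2$. A partition consists of exactly $m$ nonempty rectangles of cells. Rectangle $r$ has width $w_r$, height $h_r$ and load $L(r)$, the sum of its entries. With $L_{max}=\max_r L(r)$ and $L_{avg}=L(A)/m$, define
$$E=L_{max}-L_{avg},\qquad V=\sum_r(w_r+h_r).$$
We call $E$ the *excess*. The load imbalance of [11] is $E/L_{avg}$. We call $V$ the *communication volume*, since $V-2n$ pairs of adjacent cells are split between processors. We write
$$\lambda=n^2/m,\qquad H_0=n/m^{2/3},\qquad \ell=\log n .$$

The matrix is *noisy* if its entries are independent and each has variance at least $\sigma^2>0$. Their means may differ. It is *homogeneous* if the entries are also identically distributed, with mean $\mu$. The Uniform instances of [11] are homogeneous.

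The positive constants $c,C$ and those in $O(\cdot)$ depend only on $K$ and $\sigma$, and may change between occurrences. "With high probability" means with probability $1-o(1)$ as $n\to\infty$. By Hoeffding's inequality and a union bound, with high probability every rectangle of a noisy matrix satisfies
$$|L(r)-\mathbb E L(r)|\le C\sqrt{w_rh_r\ell}.\tag{1}$$

We also need a pointwise estimate. Let $g_t(M)=t^{-1/2}\exp\big(-(t-M)^2/(2K^2t)\big)$.

**Lemma 1.** *Let $S$ be the sum of $a\ge1$ distinct entries of a noisy matrix. For every integer $t\ge1$, both $\Pr(S=t)\le C/\sqrt a$ and $\Pr(S=t)\le Cg_t(\mathbb ES)$ hold.*

*Proof.* The first bound follows from the Berry–Esseen inequality. For the second, we may assume $a\le t\le Ka$ and $a\ge2$. Split the entries into two halves. If $S=t$, one half deviates from its mean by at least $|t-\mathbb ES|/2$. By Hoeffding's inequality, this has probability at most $2\exp(-(t-\mathbb ES)^2/(2K^2a))$. Given that half, the other takes the required value with probability at most $C/\sqrt a$. ∎

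### 2.2 The One Dimensional Variant

A stripe of height $h$ and load $L$ can be cut vertically into $Q$ pieces of load at most $L/Q+Kh$, provided it has at least $Q$ columns. This is the guarantee of `DirectCut` [11, Section 2.2]. On noisy loads, the additive term cannot be avoided. Given a bound $B$ on the loads, define the *slack* of a union of $Q$ rectangles as $QB$ minus its load.

**Lemma 2.** *With high probability, a noisy matrix has the following property for all integers $B\le Kn^2$ and $Q\ge\ell^2$. If a rectangle of height $h$ is cut vertically into $Q$ pieces of load at most $B$, then its slack is at least $Q(c\min(h,\sqrt B)-1)$. The same holds with rows and columns exchanged.*

*Proof.* Fix $B$, $Q$, and the rows and first column of the rectangle. Extend these rows to the right with independent copies of an entry. Cut greedily, making each piece as long as possible with load at most $B$. The first $Q$ greedy pieces cover the rectangle, so its slack is at least theirs.

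Let $u=c_1\min(h,\sqrt B)$ for a small constant $c_1\le1/2$, and take $c=c_1/8$. We may assume $u\ge1$. Call a piece *tight* if its load exceeds $B-u$. Every column has load at least $h\ge u$. A tight piece therefore ends at the first column where its running load exceeds $B-u$, and the later columns remain unexposed.

The next piece is tight only if a partial sum of these later columns takes one of at most $2u$ values in $(B-u,B]$. The means of the partial sums are at least $h$ apart. By Lemma 1, this has probability at most $Cu(1/h+1/\sqrt B)\le1/2$.

Each successive pair of pieces thus contains a non-tight piece with conditional probability at least $1/2$. With probability $1-e^{-\Omega(Q)}$, at least $Q/8$ pieces have slack at least $u$. A union bound over polynomially many choices completes the proof. ∎

## 3 A Lower Bound for All Rectangular Partitions

This section bounds the probability that a noisy matrix has a partition with prescribed loads. We then sum over all well-balanced choices of the loads. The lemmas concern partitions into any number $k\ge2$ of rectangles.

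### 3.1 Segments and Types

The *segments* of a partition are the maximal vertical and horizontal line segments contained in the boundaries of its rectangles. Where four rectangles meet, we break the horizontal segment in two. The four sides of the square are the *outer* segments, and the others are *inner*. Each of the $4k-4$ rectangle corners that is not a corner of the square is one of two corners at an end of an inner segment. Hence there are $k-1$ inner segments. We write $|v|$ for the length of segment $v$.

The *incidence graph* $I$ joins each rectangle to the four segments that carry its sides. To draw it in the plane, join the center of each rectangle to the midpoints of its sides, then shorten each segment slightly and contract it to a point. The outer segments lie on the outer face. Every bounded face is a quadrilateral $s,r,v,r'$, where $s$ ends on $v$ and $r,r'$ are the two rectangles with a corner at that end.

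Give an edge the sign $+$ if it represents a right or top side, and $-$ otherwise. The rectangles $r,r'$ are on opposite sides of $s$ and on the same side of $v$. So the signs around every bounded face multiply to $-1$.

The *type* of a partition is this plane graph, with its edges labeled left, right, top or bottom. There are at most $12^j$ rooted planar maps with $j$ edges [13], so there are at most $C^k$ types. We fix a numbering of the vertices of each type.

Within a type, a partition is determined by the vector $z$ of the coordinates of its inner segments. Let $\Omega\subset\mathbb R^{k-1}$ be the convex open set of real vectors that give every rectangle positive width and height. On cell $(i,j)$, define
$$\rho(x,y)=1+4(\mathbb EA[i][j]-1)\sin^2(\pi x)\sin^2(\pi y).$$
This function is continuous, lies in $[1,4K]$, and integrates over each cell to the expected load of that cell. Let $M_r(z)$ be its integral over rectangle $r$.

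For a rectangle $r_0$ touching the right side of the square, put $F(z)=(M_r(z))_{r\ne r_0}$. An *$r_0$-matching* is a bijection from the inner segments to the rectangles other than $r_0$, along edges of $I$. Its *weight* is the product of the lengths of the sides that these edges represent.

The first lemma is Kasteleyn's argument [7], applied as in [8].

**Lemma 3.** *If an $r_0$-matching exists, then $F$ is injective on $\Omega$. Moreover, $|\det DF(z)|$ is at least the weight at $z$ of any $r_0$-matching.*

*Proof.* The derivative $\partial M_r/\partial z_v$ vanishes unless $r$ and $v$ are incident. In that case it has the sign of their edge, and its absolute value is the integral of $\rho$ along the side, which is at least the side length. The nonzero terms of the determinant correspond to the $r_0$-matchings. We show that they all have the same sign.

Two such matchings differ along disjoint cycles. Consider one of them, of length $2j$. It encloses no outer segment, and it does not enclose $r_0$, which is adjacent to an outer segment. The $\nu$ vertices that it encloses are therefore matched among themselves, so $\nu$ is even. By Euler's formula, the cycle encloses $\nu+j-1$ quadrilaterals. Its edge signs multiply to $(-1)^{j-1}$, which is the sign of a cyclic permutation of $j$ elements. The two terms thus have the same sign.

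For $z,z'\in\Omega$, we have $F(z')-F(z)=J(z'-z)$, where $J$ is the average of $DF$ along the line from $z$ to $z'$. This matrix has the same sign pattern as $DF$, so it is nonsingular. ∎

### 3.2 Counting Partitions

Given positive integers $t_r$ and a number $B\ge1$, let
$$\theta_-=\prod_r\min(1,t_r/B),\qquad \theta_+=\prod_r\max(1,t_r/B).$$
These measure how far the loads are from being equal to $B$. We now find a heavy matching, using the correspondence between spanning trees and matchings [9].

**Lemma 4.** *Suppose that a partition satisfies $t_r/K\le w_rh_r\le t_r$ for all $r$. For some $r_0$, it has an $r_0$-matching of weight at least*
$$C^{-k}\,\frac{\theta_-}{\theta_+}\prod_{v\text{ inner}}|v|.$$

*Proof.* Let $G$ have the vertical segments as vertices and the rectangles as edges. Its planar dual $G^*$ has the horizontal segments as vertices, with the top and bottom of the square identified [2].

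Choose a spanning tree $T$ of $G$ that maximizes $\prod_Th_r$. Its complement $T^*$ is a spanning tree of $G^*$, and it minimizes $\prod h_r$ among those trees. Root $T$ at the left side and $T^*$ at the identified vertex. Match every other vertex to the edge leading to its parent, and let $r_0$ be the edge matched to the right side. This gives an $r_0$-matching of weight $\prod_{T\setminus\{r_0\}}h_r\prod_{T^*}w_r$.

For each vertical segment $v$ other than the left side, select the tallest of the $d_v$ rectangles immediately to its left. The selected rectangles form a spanning tree of $G$, and each has height at least $|v|/d_v$. Since $\sum d_v=k$, we have $\prod d_v\le2^k$. The right side has length $n\ge h_{r_0}$, so
$$\prod_{T\setminus\{r_0\}}h_r\ge2^{-k}\prod_{v\text{ inner vertical}}|v|.$$

Likewise, the widest rectangles immediately below the inner horizontal segments form a spanning tree $T'$ of $G^*$. The product of their widths is at least $2^{-k}$ times the product of the lengths of these segments. Finally,
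$$\prod_{T^*}w_r\ \ge\ K^{-k}\theta_-\prod_{T^*}\frac B{h_r}\ \ge\ K^{-k}\theta_-\prod_{T'}\frac B{h_r}\ \ge\ K^{-k}\frac{\theta_-}{\theta_+}\prod_{T'}w_r .\qquad∎$$

The next lemma replaces a sum over integer partitions by an integral.

**Lemma 5.** *Fix a type with $k$ rectangles, positive integers $t_r$, and numbers $B\ge1$ and $D>0$. The probability that a noisy matrix has a partition of this type with loads $t_r$ and*
$$\prod_{v\text{ inner}}\min(|v|,\sqrt B)\ge D\tag{2}$$
*is at most $C^k\theta_+\theta_-^{-3}/D$.*

*Proof.* The candidates are the integer vectors $z$ that describe a partition of this type satisfying (2) and $t_r/K\le w_rh_r\le t_r$. This set does not depend on $A$. At the cost of a factor $k$, we consider only the candidates for which Lemma 4 gives a particular $r_0$.

For a candidate $z$, define
$$\delta_v=\frac12\min\Big(1,\frac{\sqrt B}{|v|}\Big)\prod_{r\text{ incident to }v}\min(1,t_r/B)^{1/2},\qquad U_z=\prod_v[z_v,z_v+\delta_v).$$
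The boxes $U_z$ are pairwise disjoint. Within $U_z$, side lengths change by less than $1/2$, so $U_z\subset\Omega$ and each side keeps at least half its length. Each rectangle has four sides, so
$$\operatorname{vol}(U_z)\ge2^{-k}\theta_-^2\prod_v\min(1,\sqrt B/|v|).$$
By Lemmas 3 and 4, every $z'\in U_z$ then satisfies
$$|\det DF(z')|\operatorname{vol}(U_z)\ge C^{-k}\theta_-^3D/\theta_+.\tag{3}$$

If $r$ is incident to $v$, then $\delta_v|v|\le\sqrt{t_r}$. Hence $|M_r(z')-M_r(z)|\le C\sqrt{t_r}$ on $U_z$. Let $\tilde g_t$ be $g_t$ with the argument of the exponential halved. The rectangles have independent loads, so Lemma 1 gives, for every $z'\in U_z$,
$$\Pr(z\text{ has the loads }t_r)\le C^k\prod_{r\ne r_0}\tilde g_{t_r}(M_r(z')).$$

Average this inequality over $U_z$, use (3), and sum over the candidates. The total probability is at most
$$\frac{C^k\theta_+}{\theta_-^3D}\int_\Omega\prod_{r\ne r_0}\tilde g_{t_r}(M_r(z'))\,|\det DF(z')|\,dz'.$$
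Since $F$ is injective, a change of variables bounds the integral by $\prod_{r\ne r_0}\int_{\mathbb R}\tilde g_{t_r}\le C^k$. ∎

We can now prove the trade-off.

**Theorem 1.** *Let $A$ be noisy and $\max(2,\log n)\le m\le n^2$. With probability at least $1-e^{-m}$, every partition into $m$ rectangles satisfies*
$$(E+1)\,V\ge c\,n^2 .$$

*Proof.* Consider a partition with $(E+1)V<\gamma n^2$, where $\gamma\le1$ is a small constant. Let $t_r$ be its loads, $B=L_{max}\ge\lambda$ and $X=\lfloor E\rfloor+1$. The shorter side of each rectangle is at most $\sqrt B$. Hence $V\ge n^2/\sqrt B$, which gives $X\le\sqrt B$.

The nonnegative integers $B-t_r$ sum to at most $mX$. For given $B$ and $X$, there are thus at most $\binom{mX+m}{m}\le(2eX)^m$ load vectors. At most $2mX/B$ loads are below $B/2$, so
$$\theta_-\ge2^{-m}B^{-2m/\sqrt B}\ge C^{-m},\qquad\theta_+=1 .$$

Take the matching of Lemma 4, and let $v$ be matched to $r$. Both $|v|$ and $\sqrt B$ are at least the shorter side of $r$, which is at least $t_r/(K(w_r+h_r))$. By the inequality of arithmetic and geometric means,
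$$\prod_v\min(|v|,\sqrt B)\ge\theta_-\Big(\frac{B(m-1)}{KV}\Big)^{m-1}\ge C^{-m}(X/\gamma)^{m-1}.$$

Apply Lemma 5 and sum over types and load vectors. For given $B$ and $X$, such a partition exists with probability at most
$$C^m(2eX)^m(\gamma/X)^{m-1}\le C^mX\gamma^{m-1}.$$
Both $B$ and $X$ are integers at most $Kn^2$, and $n\le e^m$. The sum over $B$ and $X$ is therefore at most $e^{-m}$ when $\gamma$ is small enough. ∎

A $\sqrt m\times\sqrt m$ jagged partition has $V=2n\sqrt m$. By Theorem 1, every partition with volume of this order has imbalance $\Omega(\sqrt m/n)$, once $\lambda$ exceeds a constant. On noisy loads, the guarantee that [11] proves for `JAG-PQ-HEUR` is thus optimal within a constant factor among *all* rectangular partitions with comparable communication.

Some noise is necessary. If the matrix is constant and $\sqrt m$ divides $n$, the regular grid has $E=0$.

## 4 Algorithms

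This section builds partitions that match Theorem 1. We fix $\alpha>0$, assume $n^\alpha\le m\le n^{2-\alpha}$, and take $n$ large.

### 4.1 $m$-way Jagged Partitions

By Section 2.2, stripes of height about $H$ can be cut with an error of $O(H)$. The difficulty is to give each stripe an integer number of processors that is nearly proportional to its height.

Define $\Phi(n,m)$ as the least integer $H\ge H_0$ for which there are integers $Q\ge0$ and $1\le h\le H$ with
$$\Big(1-\frac H\lambda\Big)\frac mn\ \le\ \frac Qh\ \le\ \frac mn.\tag{4}$$
Every larger $H$ also has this property.

We always have $\Phi\le\lceil2\sqrt\lambda\rceil$. To see this, take $H=\lceil2\sqrt\lambda\rceil$ and $Q=\lfloor Hm/n\rfloor$. Take $h=H$ if $m\ge n$, and $h=\lceil Qn/m\rceil$ otherwise. In both cases the relative error is at most $2/H\le H/\lambda$.

We propose `JAG-M-FAREY`, which partitions a slab with $n$ rows among $m'$ processors, given an integer $H\le n$. Let $Q_1/h_1\le m'/n<Q_2/h_2$ be the neighbors of $m'/n$ among the reduced fractions with denominator at most $H$. Such Farey neighbors satisfy $Q_2h_1-Q_1h_2=1$ and $h_1+h_2>H$. Therefore
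$$(n,m')=(nQ_2-m'h_2)\,(h_1,Q_1)+(m'h_1-nQ_1)\,(h_2,Q_2),$$
and both coefficients are nonnegative integers.

The algorithm lists these pairs with their multiplicities and groups consecutive ones. It closes a group as soon as its total height reaches $H$, and adds any remainder to the last group. A group with sum $(h,Q)$ defines a stripe of $h\in[H,3H)$ rows, which `DirectCut` divides among $Q$ processors.

**Lemma 6.** *Let $A$ be homogeneous and satisfy (1). Let $m/3\le m'\le m$, and consider a slab of $a$ columns with $|a-nm'/m|\le1$. If $\Phi(n,m')\le H\le4\sqrt\lambda$, then `JAG-M-FAREY` has volume $O(n^2/H)$ and maximum load at most*
$$L_{avg}+O\Big(H+\sqrt{H_0^3\ell/H}\Big).$$

*Proof.* Every stripe has $(1-H/\lambda)hm'/n\le Q\le h(m'/n+1)$. In particular $Q=o(n)$, so the slab has enough columns. By (1), the load per processor in a stripe is at most
$$\Big(1+\frac{2H}\lambda\Big)\frac{n}{hm'}\Big(\mu ah+C\sqrt{nh\ell}\Big).$$
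We have $an/m'\le\lambda+3n/m$, and (1) gives $L_{avg}\ge\mu\lambda-C(n/m)\sqrt\ell$. Since $n/m=\sqrt{H_0^3/n}$ and $H\le h\le n$, the load per processor satisfies the stated bound. `DirectCut` adds at most $3KH$. The volume is at most $an/H+3Hm'=O(n^2/H)$. ∎

It remains to know how large $\Phi$ is for a typical number of processors.

**Lemma 7.** *Fix $\varepsilon>0$ and let $n^\alpha/3\le M\le n^{2-\alpha}$. All but $o(M)$ integers $m\in[M,2M]$ satisfy $\Phi(n,m)\le\lceil n^\varepsilon(1+n/M^{2/3})\rceil$.*

*Proof.* Call the right-hand side $H$, and suppose $\Phi(n,m)>H$. Then $H<2\sqrt\lambda\le n$. With $x=m/n$, the Farey neighbors of $x$ satisfy
$$\frac1{h_1h_2}>x-\frac{Q_1}{h_1}>\frac{xH}\lambda=\frac H{H_0^3}\ge\frac{n^{3\varepsilon}}{H^2}.$$
The larger denominator exceeds $H/2$. The neighbor $Q/h$ with the smaller denominator therefore has $h<2Hn^{-3\varepsilon}$ and $|hx-Q|<2/H$.

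Since $Hx\ge m^{1/3}$, we have $Q\ge1$. Hence $Q\le2hx\le8MHn^{-1-3\varepsilon}$. The integer $hm$ is within $2n/H$ of $Qn$, so it belongs to a fixed set of $O(Mn^{-3\varepsilon})$ integers. Each of them is at most $2n^3$ and has $n^{o(1)}$ divisors. Since $m$ divides one of them, there are $o(M)$ possible values of $m$. ∎

### 4.2 Hybrid Partitioning Scheme

Exceptional values of $m$ can be handled by a two-phase scheme like those of [11]. One vertical cut replaces $m$ by two typical values.

**Theorem 2.** *Fix $\alpha,\varepsilon>0$, and let $n^\alpha\le m\le n^{2-\alpha}$ with $n$ large. A partition with*
$$E=O(\tau)\qquad\text{and}\qquad V=O(n^2/\tau)$$
*exists in each of the following cases.*

*(a) For every matrix with entries in $\{1,\dots,K\}$ and every $\tau$ with $\max(1,\lambda/\sqrt n)\le\tau\le\sqrt\lambda$. The partition is $m$-way jagged.*

*(b) With high probability for a homogeneous matrix, and every $\tau$ with $\max(1,n^\varepsilon H_0)\le\tau\le\sqrt\lambda$. The partition is hierarchical.*

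*Proof.* Part (a) follows the analysis of `JAG-M-HEUR` in [11], with more stripes. Cut the rows into $P\le n/\tau$ stripes with heights between $\tau$ and $4\tau$. Give stripe $S$ its $\lceil(m-P)L(S)/L(A)\rceil$ processors, plus at most one leftover processor. This number is $o(n)$. Since $P/m\le\lambda/(n\tau)\le\tau/\lambda$, the load per processor is at most $L_{avg}/(1-\tau/\lambda)=L_{avg}+O(\tau)$. `DirectCut` adds $O(\tau)$, and $V\le nP+4\tau m=O(n^2/\tau)$.

For (b), if $H_0\le1$ then $\lambda/\sqrt n=H_0^{3/2}\le1$, and (a) applies. Otherwise, use Lemma 7 with $M=m/3$ and $\varepsilon/2$. It gives $m_1,m_2\in[m/3,2m/3]$ with $m_1+m_2=m$ and $\Phi(n,m_i)\le\tau$. Cut the matrix at the integer nearest to $nm_1/m$. Apply Lemma 6 to both slabs with $H=\lceil\tau\rceil$. ∎

Together, Theorems 1 and 2 show that the least volume compatible with excess $O(\tau)$ is $\Theta(n^2/\tau)$ in these ranges. For $n^{3/2}\le m\le n^{2-\alpha}$, part (a) covers every $\tau$ from $1$ to $\sqrt\lambda$. There, the whole trade-off is determined for every noisy matrix.

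## 5 How Small Can the Excess Be?

We now put no limit on communication and ask where the trade-off ends.

### 5.1 Optimal $m$-way Jagged Partitions

The following theorem shows that `JAG-M-FAREY` with $H=\Phi$ is nearly as good as the exact dynamic program of [11].

**Theorem 3.** *Fix $\alpha>0$. Let $A$ be homogeneous and $n^\alpha\le m\le n^{2-\alpha}$. With high probability, the least excess $E^*$ of an $m$-way jagged partition satisfies*
$$c\,\Phi(n,m)/\log^7n\ \le\ E^*+1\ \le\ C\,\Phi(n,m)\sqrt{\log n}.$$

*Proof.* The upper bound is Lemma 6 with $m'=m$ and $H=\Phi$.

For the lower bound, assume (1) and the conclusion of Lemma 2. By symmetry, consider a partition with horizontal stripes. Put $B=L_{max}$, $Y=E+1$ and $x=m/n$. We may assume $Y\le\sqrt\lambda$, so that $B=\Theta(\lambda)$. The total slack is $mE$.

A stripe of height $h$ has at least $nh/B\ge chx$ processors. By Lemma 2, whenever $\max(\ell,H_0/\ell^3)\le H\le\sqrt\lambda$,
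$$\text{a stripe of height }h\ge H\text{ has slack at least }c\,hxH.\tag{5}$$

*Step 1: $Y\ge H_0/\ell^6$.* Suppose not. Set $H=H_0/\ell^3$ and $D=4\lceil H_0/\ell\rceil$, so that $YD=O(H^2/\ell)$. Fix $N=\lfloor n/D\rfloor$ disjoint windows of $D$ consecutive rows. We discard three kinds of windows.

- *Windows that meet a stripe of height at least $H$.* By (5), these stripes have total height $O(nY/H)$. They meet $O(nY/H^2)=O(N/\ell)$ windows.
- *Windows in which the contained stripes have total slack above $\omega=4mY/N$.* There are at most $N/4$ of them. Since $x=\sqrt{n/H_0^3}$, we have $\omega\le\sqrt{nH}$.
- *Windows whose second and third quarters have loads within $C_1\sqrt{nH\ell}$ of each other*, where $C_1$ is a large constant. By Lemma 1, each window has this property with probability $O(\sqrt{H\ell/D})=o(1)$. By Markov's inequality, with high probability there are at most $N/4$ of them.

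Take a remaining window. Move the three boundaries of its second and third quarters to stripe boundaries, by at most $H$ rows each. This gives two unions of stripes with heights $h_i=D/4+O(H)$, processor counts $Q_i$, slacks $s_i\le\omega$, and loads $\mu nh_i+Z_i$. By (1), $|Z_i|\le C\sqrt{nD\ell}$. Therefore
$$B(Q_1h_2-Q_2h_1)=h_2(Z_1+s_1)-h_1(Z_2+s_2)=O\big(D\sqrt{nD\ell}\big)=O(\lambda/\ell).$$
The left-hand side is an integer multiple of $B$, so it is zero. This forces $|Z_1-Z_2|=O(\sqrt{nH\ell})$.

By (1), each $Z_i$ is within $O(\sqrt{nH\ell})$ of the deviation of the corresponding quarter from its mean. The two quarters have the same mean. So the window is of the third kind, a contradiction.

*Step 2: $\Phi\le3H$, where now $H=\lceil\ell Y'\rceil$ and $Y'=\max(Y,H_0)$.* This is immediate if $H>\sqrt\lambda$. Otherwise, group consecutive stripes. Close a group when its height reaches $H$, and add the remainder to the last group.

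Some group, with height $h\ge H$ and $Q$ processors, has $Q\le hx$. Let $s$ be its slack. By (1), its load is at least $hxL_{avg}-C\sqrt{nh\ell}$. Hence
$$s+(hx-Q)B\ \le\ hxE+C\sqrt{nh\ell}\ \le\ C\,hx\,Y'\sqrt\ell.\tag{6}$$

The tallest stripe of the group has height $h'>h-2H$. If $h'\ge H$, then $h'\ge h/3$, and (5) gives $s\ge c\,hx\,Y'\ell$. This contradicts (6), so $h<3H$. Also by (6), $1-Q/(hx)\le CY'\sqrt\ell/\lambda\le3H/\lambda$. Thus $Q/h$ satisfies (4) with $3H$ in place of $H$.

The two steps give $\Phi\le6\ell^7Y$. ∎

By Lemma 7, for most $m$ the value $E^*+1$ is within a factor $n^\varepsilon$ of $1+n/m^{2/3}$. For $m\le n^{3/2}$, this corresponds to an imbalance of about $m^{1/3}/n$, reached with about $m^{2/3}$ stripes rather than $\sqrt m$.

The dependence on $m$ is irregular. We have $\Phi(n,n)=\lceil n^{1/3}\rceil$. For $m=n-1$, condition (4) forces $Q/h\le1-1/H$, so $\Phi\ge\sqrt{n/2}$. Removing a single processor thus raises the optimal excess from $n^{1/3}$ to $n^{1/2}$, up to logarithmic factors.

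### 5.2 More General Partitions

Since $V\le2mn$, Theorem 1 gives $E+1\ge cn/m$. The next theorem shows that the trade-off ends polynomially earlier. We have not optimized its exponent.

**Theorem 4.** *Fix $\alpha>0$. Let $A$ be noisy and $m\ge n^\alpha$. With high probability, every partition into $m$ rectangles has $E+1\ge n/m^{24/25}$.*

*Proof.* Put $\beta=1/25$ and $X=\lfloor nm^{\beta-1}\rfloor$. Assume the conclusion of Lemma 2, and consider a partition that violates the bound. Then $X\ge1$, $E\le X$, $m\le n^{25/24}$, and $B=L_{max}=\Theta(\lambda)$.

Call a rectangle *light* if its load is below $B/2$. There are at most $b=2m^{1+\beta}/n$ light rectangles. Let $\eta=\sqrt{B/(2K)}$. Every other rectangle has area at least $\eta^2$, so at most one of its dimensions is below $\eta$.

Merge the maximal chains of non-light rectangles that share a full side shorter than $\eta$. Each chain is horizontal or vertical, so we obtain a partition into $k$ rectangular *blocks*. Block $r$ contains $Q_r$ rectangles and has slack $s_r$, with $\sum Q_r=m$ and $\sum s_r\le mX$.

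We first bound $q=m/k$. The blocks with $Q_r\ge q/4$ contain at least $3m/4$ rectangles, and so do those with $s_r\le4XQ_r$. Take a block with both properties. Either $Q_r<\ell^2$, or Lemma 2 bounds its thickness by $CX$. In the latter case $Q_rB/2\le CnX$. In both cases $q\le Cm^\beta$. It follows that $k\ge cm^{1-\beta}$ and $b=O(k/\sqrt n)$, so any factor $n^{O(b+1)}$ is at most $C^k$.

Call an inner segment of the block partition *long* if its length is at least $\eta$. Consider a shorter one that carries no side of a light block. It cannot have a single block on each side, since these would have been merged. So it has two adjacent blocks on the same side. The segment that separates them ends on it and is long. Each long segment has two ends, so there are at least $(k-1-4b)/3$ long segments.

Every side of a non-light block has length at least $B/(2Kn)\ge cn/m$. A long segment has length at least $c(n/m)\sqrt m$. The block partition therefore satisfies (2) with
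$$D=C^{-k}(n/m)^k\,m^{k/6}.$$
Its loads $Q_rB-s_r$ give $\theta_-\ge2^{-k}B^{-b}\ge C^{-k}$ and $\theta_+\le\prod Q_r\le q^k$.

For given $B$ and $k$, there are at most $(eq)^k$ vectors $(Q_r)$, at most $(2eqX)^k$ vectors $(s_r)$, and at most $C^k$ types. By Lemma 5, such a block partition exists with probability at most
$$\big(Cq^3X(m/n)\,m^{-1/6}\big)^k\le\big(Cm^{4\beta-1/6}\big)^k=\big(Cm^{-1/150}\big)^k .$$
The sum over $B$ and over $k\ge cm^{1-\beta}$ tends to zero. ∎

## 6 Conclusion

On noisy loads, a rectangular partition cannot have both a small excess and a short boundary. We proved that $(E+1)V=\Omega(n^2)$ for $m\ge\max(2,\log n)$, and matched this bound within a constant factor in the ranges of Theorem 2. For homogeneous loads and polynomial $m$, we also located, within polylogarithmic factors, the point at which $m$-way jagged partitions stop improving. The results are asymptotic, and we have not measured the constants experimentally.

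Three questions remain. For homogeneous loads and $m<n^{3/2}$, the least value of $E+1$ over all rectangular partitions lies between $n/m^{24/25}$ and $n^{1+\varepsilon}/m^{2/3}$, and we do not know its order. For nonhomogeneous loads, our constructions match Theorem 1 only in the range of Theorem 2(a). Finally, the determinant estimate relies on planarity, so boxes in three dimensions will need another argument.

## References

[1] A. Abrams and R. Kenyon. Fixed-energy harmonic functions. *Discrete Analysis*, 2017. arXiv:1505.05785.

[2] R. L. Brooks, C. A. B. Smith, A. H. Stone, and W. T. Tutte. The dissection of rectangles into squares. *Duke Math. J.*, 7, 1940.

[3] M. Deveci, S. Rajamanickam, K. D. Devine, and Ü. V. Çatalyürek. Multi-jagged: A scalable parallel spatial partitioning algorithm. *IEEE Trans. Parallel Distrib. Syst.*, 27, 2016.

[4] S. Felsner. Exploiting air-pressure to map floorplans on point sets. *J. Graph Algorithms Appl.*, 18, 2014.

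[5] P. Ghosal, S. M. Meesum, and K. Paluch. Rectangle tiling binary arrays. arXiv:2007.14142, 2020.

[6] N. Karmarkar, R. M. Karp, G. S. Lueker, and A. M. Odlyzko. Probabilistic analysis of optimum partitioning. *J. Appl. Probab.*, 23, 1986.

[7] P. W. Kasteleyn. Graph theory and crystal physics. In *Graph Theory and Theoretical Physics*. Academic Press, 1967.

[8] R. Kenyon. Families of convex tilings. arXiv:2106.03655, 2021.

[9] R. Kenyon, J. Propp, and D. Wilson. Trees and matchings. *Electron. J. Combin.*, 7, 2000.

[10] S. Khanna, S. Muthukrishnan, and M. Paterson. On approximating rectangle tiling and packing. In *Proc. SODA*, 1998.

[11] E. Saule, E. Ö. Baş, and Ü. V. Çatalyürek. Load-balancing spatially located computations using rectangular partitions. arXiv:1104.2566, 2011.

[12] D. Steurer. Tight bounds for the min-max boundary decomposition cost of weighted graphs. In *Proc. SPAA*, 2006.

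[13] W. T. Tutte. A census of planar maps. *Canad. J. Math.*, 15, 1963.

[14] S. Wimer, I. Koren, and I. Cederbaum. Floorplans, planar graphs, and layouts. *IEEE Trans. Circuits Syst.*, 35, 1988.
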